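\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\Kinfe}{\mathcal{K}_{\infty}^e}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\bet}{\bm{\eta}}

\title{Backstepping by Telescoping: A Short Verification of Control Barrier Functions for Partially Feedback Linearizable Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
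\maketitle

\begin{abstract}
Cohen, Cosner, and Ames use backstepping to turn a regular output constraint into a control barrier function (CBF). They assume unconstrained inputs, an output with a relative degree near the safe set, and gains no smaller than a Lipschitz constant of the barrier's rate function. This paper gives a short, self-contained proof of their theorem, with one coefficient corrected. The backstepping errors obey a three-term recurrence, and the CBF inequality follows from one telescoping sum. The correction matters only for relative degree four and higher, where we give a counterexample to the printed statement. The same sum determines exactly the parameters for which the printed statement holds.
\end{abstract}

\section{Introduction}
A control barrier function (CBF) certifies that feedback can keep the state of a system inside a given set \cite{Ames}. Safety specifications rarely come in this form, since they tend to constrain outputs, such as positions, that the input reaches only through several integrations. Cohen, Cosner, and Ames \cite[Thm.~1]{CCA} close this gap for input-output linearizable systems. Their CBF is the constraint function minus a weighted sum of squared errors between output derivatives and recursively defined virtual controllers.

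The proof in \cite{CCA} refers its main step to the multi-step backstepping theorem of Taylor, Ong, Molnar, and Ames \cite[Thm.~5]{Taylor}. There, the first, intermediate, and final controllers have separate formulas, and the decisive inequality is reported as the outcome of a calculation that is called laborious and is not displayed. Kim and Kim \cite{Kim} restate the multi-step result without proof, and \cite{Ding} develops a related recursive construction for reach-avoid problems.

Short proofs are known for systems with two layers \cite[Thm.~4]{Taylor}, \cite[Thm.~2]{COA}. They check the barrier inequality only where the input has no effect on it, which is where the single error vanishes. With more layers, only the last error need vanish at such points, and the others must still be accounted for. One can instead iterate a two-layer result, as suggested in \cite{COA}, but this requires a new subsystem and a new barrier inequality at every layer.

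In this paper, we treat all layers at once by regarding the gradient of the constraint as a \emph{zeroth} error and the mismatch in the input as a \emph{last} error. The three kinds of controller formula then become one recurrence, in which no controller appears. Summing it leaves two boundary terms: one is bounded by hypothesis, and the input sets the other to zero. The CBF construction is due to \cite{CCA,Taylor}, and the cancellation of neighboring cross terms is classical in Lyapunov backstepping \cite{KKK}. The summation is of the kind used to prove the Christoffel--Darboux formula \cite[Sec.~3.2]{Szego}. Our contribution to the proof is the reduction of the whole theorem to this one step.

One coefficient in \cite{CCA} must be changed: a weight $\mu_i$ in the recursion should be the ratio $\mu_i/\mu_{i-1}$. This ratio already appears in \cite[Eq.~(8)]{Kim}. The two recursions give the same CBF for relative degree at most three, and for unit weights at any relative degree. In general, however, the printed statement is false.

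The paper makes two contributions:
\begin{itemize}
\item We prove \cite[Thm.~1]{CCA}, with the corrected coefficient and no added hypothesis, for every relative degree and all positive weights (Sec.~\ref{sec:main}). The proof invokes no earlier backstepping result, and it also yields the specialization to robotic systems (Sec.~\ref{sec:robots}).
\item We give a counterexample for the printed coefficient, and prove the printed statement for every choice of parameters for which it is true (Sec.~\ref{sec:examples}).
\end{itemize}

\noindent\textbf{Notation.}
The class $\Kinfe$ consists of the increasing homeomorphisms of $\R$ that fix $0$. Gradients are column vectors, and $\mathbf{a}\cdot\mathbf{b}$ is the Euclidean inner product. We write $L_{\bff}\varphi\coloneqq\frac{\partial\varphi}{\partial\bx}\bff$ for the Lie derivative. Smooth means differentiable as often as needed, and empty sums are zero.

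\section{Preliminaries and Problem Formulation}
We study the control affine system:
\begin{equation}\label{eq:sys}
\dot\bx=\bff(\bx)+\bg(\bx)\bu,\qquad \bu\in\R^m,
\end{equation}
with $\bff$ and $\bg$ smooth on an open set $\mc X\subseteq\R^n$. For a function $\varphi$ of the state, $\dot\varphi$ denotes $L_{\bff}\varphi+L_{\bg}\varphi\,\bu$, which is a function of $(\bx,\bu)$. A locally Lipschitz feedback renders a set \emph{forward invariant} if closed-loop solutions starting in the set stay there for as long as they exist.

\begin{definition}[\cite{Ames,CCA}]
Let $h$ be continuously differentiable on an open set $\mc D\subseteq\mc X$, and let $\mc S\coloneqq\{\bx\in\mc D: h(\bx)\geq0\}$. We call $h$ a \emph{CBF} for \eqref{eq:sys} on $\mc S$ if, for some $\alpha\in\Kinfe$ and some open $\mc E$ with $\mc S\subseteq\mc E\subseteq\mc D$:
\begin{equation}\label{eq:cbf}
\sup_{\bu\in\R^m}\dot h(\bx,\bu)>-\alpha(h(\bx)),\qquad\forall\bx\in\mc E.
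\end{equation}
\end{definition}

\begin{definition}[\cite{Isidori}]
Given a smooth output $\by:\mc X\to\R^p$, put $\bet_i\coloneqq L_{\bff}^{i-1}\by$. The output has \emph{relative degree} $\gamma\geq1$ on an open set $\mc E$ if, throughout $\mc E$, $L_{\bg}\bet_i=\bzero$ for $1\leq i<\gamma$ and $L_{\bg}\bet_\gamma$ has rank $p$.
\end{definition}

Equivalently, at each point of $\mc E$:
\begin{equation}\label{eq:chain}
\begin{gathered}
\dot\bet_i=\bet_{i+1}\quad\text{for all $\bu$ and }1\leq i<\gamma,\\
\bu\mapsto\dot\bet_\gamma\quad\text{maps $\R^m$ onto $\R^p$}.
\end{gathered}
\end{equation}
A smooth function $\psi:\R^p\to\R$ specifies the constraint set:
\begin{equation*}
\mc C\coloneqq\{\bx\in\mc X:\psi(\by(\bx))\geq0\}.
\end{equation*}
The problem is to produce a CBF with $\mc S\subseteq\mc C$.

\section{CBFs from a Telescoping Sum}\label{sec:main}
Fix an open set $\mc D_1\subseteq\R^p$ containing $\mc C_1\coloneqq\{\psi\geq0\}$, and let $\mc D\coloneqq\by^{-1}(\mc D_1)$. The construction starts from any smooth $\bk_1:\mc D_1\to\R^p$ such that:
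\begin{equation}\label{eq:k1}
\nabla\psi\cdot\bk_1>-\alpha(\psi)\quad\text{on }\mc D_1.
\end{equation}
The next lemma supplies one, and replaces \cite[Lem.~1]{CCA}. It uses a variant of Sontag's formula \cite{Sontag,Smooth}, with the square root placed in the denominator so that smoothness is evident.

\begin{lemma}\label{lem:k1}
Let $\alpha\in\Kinfe$ be smooth. A smooth $\bk_1$ satisfying \eqref{eq:k1} exists if and only if $\nabla\psi\neq\bzero$ at every point of $\mc D_1$ where $\psi\leq0$.
\end{lemma}

\begin{proof}
Where $\nabla\psi=\bzero$, \eqref{eq:k1} forces $\psi>0$. Conversely, put $a\coloneqq\alpha(\psi)$ and $r\coloneqq\sqrt{a^2+\|\nabla\psi\|^2}$. At each point $a>0$ or $r>|a|$, so $r$ and $r+a$ are positive. Hence $\bk_1\coloneqq\nabla\psi/(r+a)$ is smooth, and $\nabla\psi\cdot\bk_1=r-a>-a$.
\end{proof}

This is the gradient condition of \cite{CCA} under the usual convention that the interior of $\mc C_1$ is $\{\psi>0\}$. Nothing below depends on that convention: we use only \eqref{eq:k1}, which is part of the definition of the candidate in \cite{CCA}.

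From now on, $\psi$, $\nabla\psi$, and $\bk_1$ are evaluated at $\by(\bx)$. Choose weights $\mu_1,\dots,\mu_{\gamma-1}>0$ and gains $\lambda_1,\dots,\lambda_{\gamma-2}>0$, and set:
\begin{equation*}
\be_0\coloneqq-\nabla\psi,\qquad\mu_0\coloneqq1.
\end{equation*}
The errors $\be_i\coloneqq\bet_{i+1}-\bk_i$, $1\leq i\leq\gamma-1$, are defined on $\mc D$ together with the virtual controllers:
\begin{equation}\label{eq:rec}
\bk_{i+1}\coloneqq L_{\bff}\bk_i-\frac{\lambda_i}{2}\be_i-\frac{\mu_i}{\mu_{i-1}}\be_{i-1},
\end{equation}
for $1\leq i\leq\gamma-2$. The CBF candidate is:
\begin{equation}\label{eq:h}
h\coloneqq\psi-\sum_{i=1}^{\gamma-1}V_i,\qquad V_i\coloneqq\frac{\|\be_i\|^2}{2\mu_i}.
\end{equation}
Since $L_{\bff}\bet_j=\bet_{j+1}$, the chain rule shows that each $\bk_i$ is a smooth function of $\bet_1,\dots,\bet_i$ alone. Thus $\dot\bk_i=L_{\bff}\bk_i$ for $i<\gamma$ wherever \eqref{eq:chain} holds. Equations \eqref{eq:rec} and \eqref{eq:h} are those of \cite{CCA}, except that \cite{CCA} has $\mu_i$ in place of $\mu_i/\mu_{i-1}$ for $2\leq i\leq\gamma-2$.

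\begin{theorem}\label{thm:main}
Let $\bk_1$ be smooth and satisfy \eqref{eq:k1} for some $\alpha\in\Kinfe$ with global Lipschitz constant $\ell$. Define $h$ by \eqref{eq:rec} and \eqref{eq:h}, with all $\mu_i>0$ and all $\lambda_i\geq\ell$. If $\by$ has relative degree $\gamma$ on an open set $\mc E$ with $\mc S\subseteq\mc E\subseteq\mc D$, then $h$ is a CBF for \eqref{eq:sys} on $\mc S$. Moreover, $\mc S\subseteq\mc C$, so any locally Lipschitz feedback rendering $\mc S$ forward invariant keeps all solutions that start in $\mc S$ inside $\mc C$.
\end{theorem}

\begin{proof}
Fix $\bx\in\mc E$. Define $\bk_\gamma$ by one more step of \eqref{eq:rec}, with $\lambda_{\gamma-1}\coloneqq\ell$ (if $\gamma=1$, it is already given). For $\bu\in\R^m$, put $\be_\gamma\coloneqq\dot\bet_\gamma-\bk_\gamma$. Subtracting \eqref{eq:rec} from $\dot\bet_{i+1}$ gives, for $1\leq i<\gamma$:
\begin{equation}\label{eq:three}
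\be_{i+1}=\dot\be_i+\frac{\lambda_i}{2}\be_i+\frac{\mu_i}{\mu_{i-1}}\be_{i-1}.
\end{equation}
Take the inner product with $\be_i/\mu_i$, and write $w_i\coloneqq\be_{i-1}\cdot\be_i/\mu_{i-1}$:
\begin{equation}\label{eq:step}
w_{i+1}-w_i=\dot V_i+\lambda_iV_i.
\end{equation}
Sum over $i$. Since $w_1=\nabla\psi\cdot\bk_1-\dot\psi$, we obtain:
\begin{equation}\label{eq:id}
\dot h=\nabla\psi\cdot\bk_1+\sum_{i=1}^{\gamma-1}\lambda_iV_i-w_\gamma.
\end{equation}
By \eqref{eq:chain}, some $\bu$ makes $\be_\gamma=\bzero$, and hence $w_\gamma=0$. For this input, \eqref{eq:k1}, $\lambda_i\geq\ell$, and the Lipschitz bound give:
\begin{equation*}
\dot h>-\alpha(\psi)+\ell(\psi-h)\geq-\alpha(h),
\end{equation*}
because $\psi-h=\sum_iV_i\geq0$. This proves \eqref{eq:cbf}, and $h\leq\psi$ also gives $\mc S\subseteq\mc C$.
\end{proof}

The shortest other route we know to Theorem~\ref{thm:main} is to iterate the strict-inequality form of \cite[Thm.~3]{Taylor}. At each stage, one regroups the preceding layers into a new subsystem, differentiates its barrier with respect to the newest layer, matches the resulting feedback with \eqref{eq:rec}, and establishes the next barrier inequality. The proof above has no intermediate subsystems or barriers, and it computes no partial derivative of $h$ or of a virtual controller. It takes place at a single point of the original state space, and every step before the final estimate is an equality.

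\section{CBFs for Robotic Systems}\label{sec:robots}
Identity \eqref{eq:id} also covers the specialization in \cite[Cor.~1]{CCA}, which allows less regular data. Consider:
\begin{equation}\label{eq:robot}
\mathbf D(\bq)\ddot\bq+\mathbf C(\bq,\dot\bq)\dot\bq+\mathbf G(\bq)=\mathbf B(\bq)\bu,
\end{equation}
with $\bq$ in an open set $\mc Q\subseteq\R^n$, smooth coefficients, positive definite $\mathbf D$, and state $\bx=(\bq,\dot\bq)$. For an output $\by(\bq)$ with Jacobian $\mathbf J(\bq)$, the candidate with $\gamma=2$ is:
\begin{equation}\label{eq:hrobot}
h=\psi-\frac{1}{2\mu_1}\|\mathbf J\dot\bq-\bk_1\|^2,\qquad\mu_1>0.
\end{equation}

\begin{corollary}
Let $\by:\mc Q\to\R^p$ be $C^2$, and let $\bk_1$ be $C^1$ and satisfy \eqref{eq:k1} for some $\alpha\in\Kinfe$, not necessarily Lipschitz. Suppose that $\mathbf J\mathbf D^{-1}\mathbf B$ has rank $p$ on an open set $\mc E_1$ with $\by^{-1}(\mc C_1)\subseteq\mc E_1\subseteq\by^{-1}(\mc D_1)$. Then \eqref{eq:hrobot} is a CBF for \eqref{eq:robot} on $\mc S$, and $\psi\geq0$ on $\mc S$.
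\end{corollary}

\begin{proof}
We have $L_{\bg}\by=\bzero$ and $L_{\bg}L_{\bff}\by=\mathbf J\mathbf D^{-1}\mathbf B$, so \eqref{eq:chain} holds with $\gamma=2$ on $\mc E\coloneqq\mc E_1\times\R^n$. Since $h\leq\psi$, we have $\psi\geq0$ on $\mc S$, and so $\mc S\subseteq\mc E$. The derivation of \eqref{eq:id} needs only that $\bet_2$ and $\bk_1$ be $C^1$, and it holds for any value of the auxiliary gain $\lambda_1$. At a given $\bx\in\mc E$, choose $\lambda_1$ with $\lambda_1V_1=\alpha(\psi)-\alpha(h)$; if $V_1=0$, any value works. An input with $\be_2=\bzero$ then gives $\dot h+\alpha(h)=\nabla\psi\cdot\bk_1+\alpha(\psi)>0$.
\end{proof}

That two layers need no Lipschitz assumption was already observed in \cite[Thm.~4]{Taylor}.

\section{Counterexample and Admissible Parameters}\label{sec:examples}
This section explains the change of coefficient in \eqref{eq:rec}. It is not needed for the proof of Theorem~\ref{thm:main}.

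\subsection{Chain of Four Integrators}
Let $\dot x_i=x_{i+1}$ for $i\leq3$ and $\dot x_4=u$. Take $y=x_1$, $\psi(y)=y$, $\alpha(r)=2r$, and $k_1(y)=1-2y$, with $\lambda_1=\lambda_2=2$ and $(\mu_1,\mu_2,\mu_3)=(2,1,1)$. All hypotheses of \cite[Thm.~1]{CCA} hold with $\mc D_1=\R$ and $\mc E=\R^4$. The recursion printed there produces:
\begin{align*}
e_1&=x_2+2x_1-1,\\
e_2&=x_3+3x_2+2x_1-3,\\
e_3&=x_4+4x_3+6x_2+4x_1-4,\\
h&=x_1-\tfrac14e_1^2-\tfrac12e_2^2-\tfrac12e_3^2.
\end{align*}
At $\bx=(3,-3,4,-6)$ we have $(e_1,e_2,e_3)=(2,-2,0)$, $\dot e_1=-2$, and $\dot e_2=0$. Therefore $h=0$ and $\dot h=-3+2=-1$ for every input, so \eqref{eq:cbf} fails for every function in $\Kinfe$.

The same coefficient occurs in the proof of \cite[Thm.~5]{Taylor}. That theorem asserts only that suitable virtual controllers exist, so this example does not contradict its statement.

\subsection{General Coefficients}
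For $2\leq i\leq\gamma-2$, replace the ratio $\mu_i/\mu_{i-1}$ in \eqref{eq:rec} by an arbitrary constant $c_i$. The recursion printed in \cite{CCA} is the case $c_i=\mu_i$. Put $d_i\coloneqq c_i/\mu_i-1/\mu_{i-1}$, and define a quadratic form on $\R^{\gamma-2}$ by:
\begin{equation*}
Q(\mathbf s)\coloneqq\sum_{i=1}^{\gamma-2}\frac{\lambda_i-\ell}{2\mu_i}s_i^2+\sum_{i=2}^{\gamma-2}d_is_{i-1}s_i.
\end{equation*}

\begin{proposition}\label{prop:exact}
Fix $\gamma\geq3$, positive numbers $\ell,\mu_i,\lambda_i$, and real numbers $c_i$. The following are equivalent:
\begin{enumerate}
\item[(i)] $Q$ is positive semidefinite.
\item[(ii)] The candidate $h$ built with the coefficients $c_i$ is a CBF whenever the system and $\by,\psi,\alpha,\bk_1,\mc E$ satisfy the hypotheses placed on them in Theorem~\ref{thm:main}.
\end{enumerate}
\end{proposition}

\begin{proof}
Keep the auxiliary step $i=\gamma-1$ as in the proof of Theorem~\ref{thm:main}. For $2\leq i\leq\gamma-2$, the right side of \eqref{eq:step} gains the term $d_i\,\be_{i-1}\cdot\be_i$. Writing $\mathbf s^{(j)}$ for the vector of $j$th components of $\be_1,\dots,\be_{\gamma-2}$, identity \eqref{eq:id} becomes:
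\begin{equation}\label{eq:idQ}
\dot h=\nabla\psi\cdot\bk_1+\ell(\psi-h)+\sum_{j=1}^pQ(\mathbf s^{(j)})-w_\gamma.
\end{equation}
If (i) holds, an input with $\be_\gamma=\bzero$ gives $\dot h>-\alpha(h)$ as before.

If (i) fails, scaling gives an $\mathbf s$ with $Q(\mathbf s)=-2$. Take the chain of $\gamma$ scalar integrators on $\mc E=\R^\gamma$, with $y=x_1$, $\psi(y)=y$, $\alpha(r)=\ell r$, and $k_1(y)=1-\ell y$. Each $e_i$ equals $x_{i+1}$ minus a function of $x_1,\dots,x_i$, so $x_1,e_1,\dots,e_{\gamma-1}$ can be prescribed freely. Choose $e_i=s_i$ for $1\leq i\leq\gamma-2$, $e_{\gamma-1}=0$, and $x_1=\sum_is_i^2/(2\mu_i)$. Then $h=0$, and $w_\gamma=0$ for every input. By \eqref{eq:idQ}, $\dot h=1+Q(\mathbf s)=-1$ for every input, so (ii) fails.
\end{proof}

With $c_i=\mu_i$, Proposition~\ref{prop:exact} settles the printed statement for every choice of parameters with $\gamma\geq3$; for $\gamma\leq3$ that statement is contained in Theorem~\ref{thm:main}. The proposition also shows that both ingredients of our proof are needed. If every $\lambda_i=\ell$, then $Q\geq0$ forces every $d_i=0$, so $\mu_i/\mu_{i-1}$ is the only constant coefficient that works over the whole range $\lambda_i\geq\ell$. If some $\lambda_i<\ell$, then no choice of the $c_i$ makes $Q\geq0$.

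\section{Conclusions}
With one coefficient corrected, the CBF construction of \cite{CCA} is verified under its original hypotheses by summing a single three-term recurrence. The same identity shows that the correction is necessary from relative degree four onward, and it identifies the parameters for which the printed recursion remains valid. The argument relies on unconstrained inputs to remove the last boundary term, and it does not address input bounds.

\end{document}
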